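# A RUNGE PHENOMENON IN PROLATE RECONSTRUCTION FROM NYQUIST SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the interpolation of a bandlimited signal by the first $n$ prolate spheroidal wave functions, at $n$ consecutive Nyquist points centered on the time window. The error is the largest $\mathcal L_2$ error over all filtered time-limited signals of unit input energy. Let $T$ be the time-bandwidth product and put $k=n-T$.

When $k=0$, interpolation is within a factor $\sqrt2$ of orthogonal projection, and this constant is best possible. When $k\ge2$ and $T/k$ is sufficiently large, the error is at least $(\gamma\log(T/k))^{k-1}$, with $\gamma>0$ absolute. Thus two extra samples make the error unbounded in $T$, and a sufficiently small fixed percentage of extra samples makes it exponentially large. For fixed even $k\ge2$, the exact order is $(\log T)^{k-1}$. The error becomes small again once $n$ exceeds a sufficiently large multiple of $T$.

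## I. INTRODUCTION

Suppose that a signal of duration $T$ passes through an ideal low-pass filter of bandwidth $B$, and that $n$ Nyquist samples of the output are recorded. Meier [1] proposed to fit these samples exactly with the first $n$ prolate spheroidal wave functions. This is his Method 2 with all coordinates retained, the choice that he found best for $n>2BT$. At $2BT\approx4$ his computed error bounds closely followed the $n$-width of the class, and he expected similar behavior for large $2BT$.

We ask what happens to this interpolant when samples are added to the $2BT$ that lie in the time window. It turns out that the method is uniformly stable with exactly $2BT$ samples, and that a few more can ruin it even when the data are exact.

**The Signal Class:** Choose the unit of time so that $2B=1$. Put $a=T/2$, $c=\pi a$ and $I=[-a,a]$, and write $\|\cdot\|_I$ for the norm of $\mathcal L_2(I)$. The space $\mathcal B$ of bandlimited signals consists of the functions

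$$f(t)=2^{-1/2}\int_{-1}^1\hat f(x)e^{i\pi tx}\,dx,\qquad \|f\|=\|\hat f\|.$$

The samples of $f$ on any translate of $\mathbb Z$ have $\ell_2$ norm $\|f\|$. With $P_X$ denoting orthogonal projection onto $X$, the class is

$$\mathcal P=\{P_{\mathcal B}v:\ v=0\text{ outside }I,\ \|v\|\le1\}.$$

The operator $Kf=P_{\mathcal B}(1_If)$ on $\mathcal B$ has eigenvalues $\lambda_0>\lambda_1>\cdots$. Its orthonormal eigenfunctions $\psi_\nu$ are the prolate functions [2]. The first $n$ span the extremal subspace $\Psi_n$, and the $n$-width of $\mathcal P$ is $\lambda_n^{1/2}$.

**The Measurements:** The sampling instants, or nodes, are

$$t_j=j-\tfrac{n+1}2,\qquad j=1,\dots,n.$$

For odd $n$ these are Meier's nodes. The sinc functions centered at them span the sampling subspace $\Phi_n$.

Landau and Pollak [3] showed that $\lfloor T\rfloor+1$ prolate coefficients represent any $f\in\mathcal B$ with squared error at most 12 times its energy outside $I$. They also showed that the truncated cardinal series obeys no bound of this kind. For a related class, Melkman [4] attained the widths by interpolation at specially chosen points.

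**The Reconstruction:** Let $\Pi f$ be the member of $\Psi_n$ that agrees with $f$ at the nodes. It is found by inverting the $n\times n$ matrix $M=[\psi_\nu(t_j)]$. We study

$$\epsilon(T,n)=\sup_{f\in\mathcal P}\|f-\Pi f\|,\qquad \Lambda(T,n)=\|M^{-1}\|.$$

Both quantities are the same for real and for complex signals. The number $1/\Lambda$ is the cosine of the largest angle between $\Phi_n$ and $\Psi_n$.

Such schemes are now called consistent reconstructions, and the role of this angle is well known [5, 6]. As $T\to0$, the problem becomes that of recovering a polynomial from its Fourier coefficients, which is exponentially ill conditioned [7]. That limit gives no information about $n$ near a large $T$. The prolate sampling formulas of [8, 9] use the transpose of $M$ rather than its inverse. We know of no earlier estimate giving the size of $\Lambda$ or $\epsilon$ for $n$ near a large $T$.

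## II. STABILITY AND ERROR BOUNDS

Throughout, $k=n-T\ge0$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Theorem 4 shows that $M$ is always nonsingular in this range. Proofs are given in Appendix I, with supporting estimates in Appendix II.

The first lemma shows what must be found to prove divergence: a combination of the sampling functions that has appreciable energy in $I$ but is nearly orthogonal to $\Psi_n$.

**Lemma 1:** For $f\in\mathcal B$ we have $\|f-\Pi f\|\le\Lambda\|f-P_{\Psi_n}f\|$. For every nonzero $h\in\Phi_n$,

$$\frac{\|h\|_I}{\|P_{\Psi_n}h\|}-1\ \le\ \epsilon\ \le\ \Lambda\lambda_n^{1/2}.\tag{1}$$

**Theorem 1: Stability at the Critical Number.** If $n=T$, then $\Lambda\le\sqrt2$, and every $f\in\mathcal B$ satisfies

$$\|f-\Pi f\|^2\le2\|f-P_{\Psi_T}f\|^2\le4\int_{|t|>a}|f|^2\,dt.\tag{2}$$

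Moreover, $\Lambda(T,T)\to\sqrt2$ as $T\to\infty$ through the integers.

**Theorem 2: Divergence.** There are absolute constants $\gamma,L_0>0$ such that, for real $T$, if $k\ge2$ and $L=\log(T/k)\ge L_0$, then

$$\epsilon(T,n)\ge(\gamma L)^{k-1}.\tag{3}$$

**Theorem 3: Exact Order.** Fix an even integer $k\ge2$. For all sufficiently large integers $T$,

$$\gamma_k(\log T)^{k-1}\le\epsilon(T,T+k)\le\Lambda(T,T+k)\le C_k(\log T)^{k-1},$$

where the positive constants depend only on $k$.

**Theorem 4: Existence and Eventual Convergence.** For every $T>0$ and every integer $n\ge T$, the matrix $M$ is nonsingular and

$$\epsilon(T,n)\le(CT/n)^n.$$

The following picture explains the logarithm. For even $k$, the members of $\Psi_n$ that vanish at the $T$ nodes inside the window form a space of dimension $k$. As $T\to\infty$, this space comes to resemble the polynomials of degree less than $k$ on $[-1,1]$. The remaining samples act like evaluations at two clusters of $k/2$ points, within about $L^{-2}$ of $\pm1$. Method 2 must extrapolate a polynomial from these clusters, and each further pair of samples costs a factor $L^2$.

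## III. APPLICATION

We apply the bounds to three natural choices of $n$.

First take exactly the samples in the window, with $T$ an integer. Then (2) is a dimension theorem of the Landau–Pollak type in which the $2BT$ numbers are ordinary time samples. This confirms Meier's interpretation at that value of $n$.

Next choose the least $n$ for which the width is at most a fixed $\eta\in(0,2^{-1/2})$. By the theorem of Landau and Widom [10],

$$k\sim\pi^{-2}\log(\eta^{-2}-1)\log T.$$

Exact prolate coefficients would give error at most $\eta$. By (3), interpolation gives error at least $T^{\gamma\log\log T}$ for large $T$, with $\gamma$ depending on $\eta$.

Finally take $k\sim\delta T$. If $\delta>0$ is small enough, (3) grows exponentially in $T$. If $\delta$ is large enough, Theorem 4 gives exponential decay. The two theorems together show that, for large $T$,

$$e^{\gamma T}\le\max_{n\ge T}\epsilon(T,n)\le e^{CT}.$$

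For comparison, ignoring the samples and returning zero has error less than 1. Since (3) requires $\log(T/k)$ to be large, it does not conflict with Meier's computations at $T\approx4$.

## IV. CONCLUSIONS

The good behavior of Method 2 in low dimension does not persist. The method is uniformly stable at $n=2BT$, but its error then rises to a height exponential in $2BT$ before it falls.

The constant in Theorem 1 and the exponent in Theorem 3 are sharp. We have not computed $\gamma$ or $L_0$, and the upper bound matching (3) is proved only for fixed even $k$. It remains to find where divergence gives way to convergence as $n/T$ grows, and to treat the variants that retain fewer than $n$ coordinates.

## Appendix I - Proofs of Theorems

We use the logarithmic frequency variable

$$w(x)=\log\frac{1+x}{1-x}$$

and the unitary map $W:\mathcal L_2(\mathbb R)\to\mathcal B$ defined by

$$WG(t)=2^{-1/2}\int_{-1}^1G(w(x))\,w'(x)^{1/2}e^{i\pi(t-a)x}\,dx.\tag{4}$$

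For $L>0$, let $U\eta=W[L^{-1/2}\eta(\cdot/L)]$. This map is also unitary. Write $Rf(t)=f(-t)$.

**Proof of Lemma 1:** The operator $\Pi$ is a nontrivial projection of norm $\Lambda$ on a Hilbert space, so $1-\Pi$ also has norm $\Lambda$. Since $1-\Pi$ annihilates $\Psi_n$, both upper bounds follow.

For the lower bound take $f=Kh/\|h\|_I\in\mathcal P$. Since $f-\Pi f\perp\Phi_n$,

$$\|h\|_I=(f,h)=(\Pi f,P_{\Psi_n}h)\le(1+\epsilon)\|P_{\Psi_n}h\|.\qquad\blacksquare$$

**Lemma 2:** Let a nonzero $h\in\mathcal B$ vanish on a subset $E$ of a translate of $\mathbb Z$. Then less than half its energy lies in $E+[-\frac12,\frac12]$.

**Proof:** For $0<|s|<\frac12$ and $|x|<1$ we have $|e^{i\pi sx}-\cos\pi s|<|\sin\pi s|$. Therefore

$$\sum_{t\in E}|h(t+s)|^2\le\|h(\cdot+s)-\cos(\pi s)h\|^2<\sin^2(\pi s)\|h\|^2.$$

Integrate over $s$. $\blacksquare$

**Proof of Theorem 1:** By Lemma 2, the form of $A=K-\frac12$ is strictly positive on $\Phi_T$ and strictly negative on its orthogonal complement in $\mathcal B$. The minimax principle gives

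$$\lambda_{T-1}>\tfrac12>\lambda_T,\tag{5}$$

which is essentially a result of Landau [11].

The next step is the $\pi/4$ bound underlying the $\tan2\theta$ theorem of Davis and Kahan [12]. Let $J=2P_{\Phi_T}-1$. Then $\operatorname{Re}(Jg,Ag)\ge0$ for all $g$. If $y$ is real and $g=(A+iy)^{-1}h$, it follows that $\operatorname{Re}(g,Jh)\ge0$. Now

$$2P_{\Psi_T}-1=\operatorname{sgn}A=\frac1\pi\int_0^\infty\big[(A+iy)^{-1}+(A-iy)^{-1}\big]\,dy.$$

For $h\in\Phi_T$ we obtain $2\|P_{\Psi_T}h\|^2\ge\|h\|^2$, so $\Lambda\le\sqrt2$. The first inequality in (2) follows from Lemma 1. The second holds because $1-\lambda_\nu>\frac12$ for $\nu\ge T$.

For sharpness, Lemmas 6 and 7 of Appendix II give, for each fixed $j$,

$$\|P_{\Phi_T}\psi_{T+j}\|^2\to\frac14\int_0^1|e_j(u)+ie_j(-u)|^2du=\frac12-\frac1{\pi(2j+1)}.$$

The cross term disappears because the samples of the two terms in Lemma 6 concentrate in opposite halves of $I$. Letting $j\to-\infty$ gives $\liminf\Lambda\ge\sqrt2$. $\blacksquare$

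The next lemma constructs the test signals by a conformal welding.

**Lemma 3:** For each real $r\ge2$ there is a function $G_r$, analytic in $\operatorname{Im}w<1$, that satisfies there

$$C^{-r}\le|G_r(w)|(1+|w|)^{r-1/2}\le C^r,\qquad G_r(w)\sim(iw)^{1/2-r}\quad(w\to\infty).\tag{6}$$

The signal $WG_r$ vanishes at $t=a+\frac{r+1}2+l$ for $l=0,1,2,\dots$.

**Proof:** Let $H$ be the half-strip $|\operatorname{Re}x|<1$, $\operatorname{Im}x>0$. Since $e^{w(1+is)}=-1+2i/s$, the union of $w(H)$ with the closed lower half-plane is

$$\Omega=\{w:\ \operatorname{Im}w<\tfrac\pi2+\arcsin e^{-|\operatorname{Re}w|}\}.$$

Let $Y$ map $\Omega$ conformally onto the right half-plane, with $Y(i\pi)=0$ and $Y(\infty)=\infty$. This map is unique up to a positive factor, so $Y(-\bar w)=\overline{Y(w)}$.

After an inversion, $\partial\Omega$ is smooth at infinity. Near a smooth boundary point, the derivative of a conformal map extends continuously and does not vanish [13, Theorem 3.9]. We may therefore normalize $Y$ so that $Y\sim iw$ and $Y'\to i$ at infinity in $\Omega$. Define

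$$G_r=Y^{1/2-r}(Y'/i)^{1/2},$$

with branches positive on the imaginary axis. On $\operatorname{Im}w\le1$ we have $|Y|\asymp1+|w|$ and $|Y'|\asymp1$. This proves (6).

The function $y(x)=Y(w(x))$ is univalent on $H$ and tends to zero as $\operatorname{Im}x\to\infty$. It is purely imaginary on the vertical sides, so symmetry gives $y(-1+is)=-y(1+is)$. By Morera's theorem, $y^2$ is an analytic function of $z=e^{i\pi x}$ in the unit disc, vanishing at $0$. It is injective off a radius, hence univalent.

Consequently each of $y$ and $y'$ equals $e^{i\pi x/2}$ times a zero-free analytic function of $z$. Thus

$$G_r(w(x))w'(x)^{1/2}=e^{i\pi(1-r)x/2}Z(z),$$

with $Z$ analytic in the disc.

At the stated values of $t$, the integrand in (4) is $z^{l+1}Z(z)$. Move the path upward through $H$. The singularities at the corners are $O(|x\mp1|^{-1/2})$, the vertical sides cancel, and the top side tends to zero. $\blacksquare$

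We now show that such signals are almost orthogonal to $\Psi_n$.

**Lemma 4:** Let $2\le r\le k$, and let $L=\log(T/k)$ exceed a sufficiently large absolute constant. Suppose that $G$ is analytic in $\operatorname{Im}w<1$, with $|G(w)|\le(1+|w|)^{1/2-r}$. Then

$$|WG(a-y)|\le C^ky^{-1/2}\big(\log(y/k)\big)^{1/2-r}\qquad(y\ge T),\tag{7}$$

$$\|P_{\Psi_n}WG\|\le C^kL^{1-r}.\tag{8}$$

If also $|G(w)|\le\beta|w|^{1/2-r}$ whenever $\operatorname{Im}w\le0$ and $|w|\ge L/8$, then

$$\|P_{\Psi_n}WG\|\le C^k\big(\beta L^{1-r}+Le^{-L/32}\big).\tag{9}$$

**Proof:** *The tail.* Move the path in (4) to the rays $x=\pm1-is$. On them $|w'|\le1/s$ and $|w|\ge\log_+(1/s)$. Hence

$$|WG(a-y)|\le\sqrt2\int_0^\infty(1+\log_+(1/s))^{1/2-r}s^{-1/2}e^{-\pi ys}\,ds.$$

Put $\ell=\log(y/k)$ and split the integral at $s=e^{-\ell/2}$. The two parts are at most $Cy^{-1/2}(\ell/2)^{1/2-r}$ and $Cy^{-1/2}\exp(-ke^{\ell/2})$. Since $\exp(-e^{\ell/2})\le C/\ell$, this proves (7).

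It follows that the $\mathcal L_2$ norm of $WG$ on $t<-a$ is at most $C^kL^{1-r}$. The same bound holds for the $\ell_2$ norm of its unit-spaced samples there.

*A recurrence.* Write $K=1-K_+-K_-$, where $K_+$ and $K_-$ are defined like $K$ for the half-lines $t>a$ and $t<-a$. The substitution $x=\tanh(w/2)$ gives

$$W^*K_+WG(w)=\frac{G(w)}2+\frac1{4\pi i}\,\mathrm{p.v.}\!\int\frac{G(s)\,ds}{\sinh((w-s)/2)}.\tag{10}$$

This convolution multiplies $e^{-ipw}$ by $(1+e^{-2\pi p})^{-1}$. It is the Koppelman–Pincus diagonalization [14].

Put $G^{[j]}(w)=G(w-2\pi ij)$ and $h_j=WG^{[j]}$. Each $G^{[j]}$, $j\ge0$, satisfies the first hypothesis of the lemma. By the Paley–Wiener theorem, $G$ contains only frequencies $p\ge0$, and each shift multiplies its transform by $e^{-2\pi p}$. Therefore

$$K_+(h_j+h_{j+1})=h_j,\qquad Kh_j-(1-K)h_{j+1}=-K_-(h_j+h_{j+1}).\tag{11}$$

By Lemma 5 of Appendix II, on $\Psi_n$ we have $\|K^{-1}(1-K)\|\le\rho$ and $\|K^{-1}\|\le1+\rho$, where $\rho=e^{Ck/L}$. Take $m=\lceil L\rceil$. Iteration shows that any $g_0,\dots,g_m\in\mathcal B$ satisfy

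$$\|P_{\Psi_n}g_0\|\le C^k\Big(\|g_m\|+\sum_{j<m}\|Kg_j-(1-K)g_{j+1}\|\Big).\tag{12}$$

Apply this with $g_j=h_j$. The hypothesis gives $\|h_m\|\le CL^{1-r}$. By (11) and the tail bound, each summand is at most $C^kL^{1-r}$. Thus $\|P_{\Psi_n}h_0\|\le C^kL^{2-r}$. This proves (8) when $k\ge\log L$, since then $L\le e^k$.

*A cutoff.* Fix a smooth function $\mu_0$ with values in $[0,1]$, equal to 1 on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Put $\mu(w)=\mu_0(w/L)$ and $g_j=W(\mu G^{[j]})$. Under the additional hypothesis,

$$\|h_0-g_0\|+\|g_m\|\le C^k\beta L^{1-r}.$$

By (11), the $j$th summand in (12) is at most

$$\big\|[W^*K_+W,\mu](G^{[j]}+G^{[j+1]})\big\|+\|K_-(g_j+g_{j+1})\|.$$

By (10), the commutator has kernel bounded by $CL^{-1}e^{-|w-s|/4}$. For $|s|<L/8$, this kernel vanishes unless $|w-s|\ge L/8$. Young's inequality therefore bounds the first term by $C^k\beta L^{-r}+Ce^{-L/32}$.

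On the support of $\mu$ we have $w'(x)\le Ce^{L/2}$. By Cauchy's estimate for $G'$, the $x$-derivative of $(\mu G^{[j]})(w(x))w'(x)^{1/2}$ has norm at most $C^ke^{L/2}$. Plancherel's theorem gives

$$\|K_-g_j\|\le T^{-1}\|(t-a)g_j\|\le C^ke^{-L/2}.$$

Summing in (12) proves (9). When $k<\log L$, (9) with $\beta=1$ gives (8), because $e^{L/32}\ge L^{\log L}$ for large $L$. $\blacksquare$

**Proof of Theorem 2:** Let $h_0=WG_k$ and $h=P_{\Phi_n}h_0$. The last node is $t_n=a+\frac{k-1}2$. By Lemma 3, $h_0$ vanishes at all later points of the same lattice. Lemma 4, applied to $C^{-k}G_k$, now gives

$$\|h-h_0\|+\|P_{\Psi_n}h\|\le C^kL^{1-k}.$$

For $p\ge0$, the multiplier of $1-K_+$ is $(1+e^{2\pi p})^{-1}\ge\frac12e^{-2\pi p}$. Hence, by (6),

$$\int_{-\infty}^a|h_0|^2dt\ge\frac12\int_{\mathbb R}|G_k(w-i\pi)|^2dw\ge C^{-k}.$$

Subtracting the tail on $t<-a$ and the difference $h-h_0$ leaves

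$$\|h\|_I\ge C^{-k}-C^kL^{1-k}.$$

Since $k\le2(k-1)$, a sufficiently large absolute $L_0$ makes the right side at least $\frac12C^{-k}$. Then (1) gives $\epsilon\ge(L/C)^{k-1}-1$, and (3) follows. $\blacksquare$

**Proof of Theorem 3:** Constants in this proof may depend on $k$. By (1) and Theorem 2, only the upper bound on $\Lambda$ remains. Let $L=\log(T/k)$. If the bound fails, there are unit vectors $f\in\Psi_n$, along a sequence $T\to\infty$, with

$$\|P_{\Phi_n}f\|=o(L^{1-k}).\tag{13}$$

Since $k$ is even, $\Phi_T\subset\Phi_n$. By Lemma 5, $f\in C\mathcal P$. Consequently

$$|\hat f|\le C\sqrt T,\qquad |f(t)|\le C\sqrt T/|t|\quad(|t|\ge2T).\tag{14}$$

*A nonzero limit.* Pass to a subsequence on which $U^*f$ and $(-1)^TU^*Rf$ converge weakly, to $F_+$ and $F_-$. For $\delta>0$, the set $|w(x)|>(1+\delta)L$ has measure $O(T^{-1-\delta})$. By (14), both limits therefore vanish outside $[-1,1]$. Lemma 6 gives

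$$\alpha_j:=\lim(f,\psi_{T+j})=\tfrac12(F_++(-1)^jF_-,e_j).$$

These numbers vanish for $j\ge k$. They cannot all vanish. Otherwise the distance from $f$ to $\Psi_T$ would tend to zero, and Theorem 1 would contradict (13).

The pairs $\frac12(e_j,(-1)^je_j)$, $j\in\mathbb Z$, form an orthonormal basis of $\mathcal L_2(-1,1)^2$. Hence the nonzero function

$$F(\theta)=\tfrac12\sum_{j<k}\alpha_je^{-i(j+1/2)\theta}$$

satisfies $F(\theta+2\pi)=-F(\theta)$ and, for $|u|<1$,

$$F(\pi u/2)=F_+(u),\qquad F(\pi+\pi u/2)=-iF_-(u).\tag{15}$$

*The samples inside the window.* Suppose that $\eta\in\mathcal L_2(-1,1)$ and $\eta(u)=i\eta(-u)$ for $u>0$. By Lemma 7, $U\eta$ is within $o(1)$ of $\Phi_T$. Thus (13) gives $(F_\pm,\eta)=0$. This means that $F_\pm(-u)=iF_\pm(u)$ for $u>0$. By (15),

$$F(-\theta)=iF(\theta)\qquad(0<\theta<\pi).$$

Let $S(\theta)$ be the branch of $\sqrt{\sin\theta}$ in the upper half-plane that is positive on $(0,\pi)$. It is a constant multiple of $e^{-i\theta/2}(1-e^{2i\theta})^{1/2}$, and $S(-\theta)=iS(\theta)$ on $(0,\pi)$.

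The product $FS$ is therefore odd and $2\pi$-periodic, with no frequencies below $-k$. It must be a sine polynomial of degree at most $k$. So

$$F(\theta)=S(\theta)\,Q(\cos\theta)\tag{16}$$

for a nonzero polynomial $Q$ of degree less than $k$.

*The samples outside the window.* Let $r\in\{2,4,\dots,k\}$, and compute $(f,WG_r)$ as a sum over the sampling lattice. The terms beyond $t_n$ vanish by Lemma 3. The nodes contribute $o(L^{1-k})$ by (13). The terms before $t_1$ contribute $O(L^{1/2-r})$: use (7) with Cauchy–Schwarz for $t\ge-2T$, and (7) with (14) for $t<-2T$. Hence

$$(f,WG_r)=o(L^{1-r}).\tag{17}$$

Fix $0<\delta<1$. By (6), a fixed multiple of $G_r(w)-G_r(w-i\delta L)$ satisfies the hypotheses of (9), with $\beta=C\delta+o(1)$. Also,

$$L^{r-1/2}G_r(L(u-i\delta))\to(\delta+iu)^{1/2-r}\quad\text{in }\mathcal L_2(\mathbb R).$$

Combining (9) with (17) and passing to the limit, we obtain

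$$\Big|\int_{-1}^1F(\pi u/2)(\delta-iu)^{1/2-r}du\Big|\le C\delta.$$

By (16), $F(\pi u/2)=u^{1/2}E(u^2)$, where

$$E(u^2)=\big(\sin(\pi u/2)/u\big)^{1/2}\,Q(\cos(\pi u/2))$$

is analytic for $|u|<2$. Move the path to the upper unit semicircle, let $\delta\to0$, and substitute $z=u^2$. The result is

$$\oint_{|z|=1}z^{-r/2}E(z)\,dz=0,\qquad r=2,4,\dots,k.$$

Thus $E$ vanishes to order at least $k/2$ at $0$, and so does $Q$ at $1$. The same argument for $Rf$, with (15), gives a zero of order at least $k/2$ at $-1$. This contradicts $Q\ne0$ and $\deg Q<k$. $\blacksquare$

**Proof of Theorem 4:** We may work with real signals. Put

$$N(t)=\prod_j(t-t_j),\qquad \omega(t)=\frac1{\Gamma(\frac{n+1}2+t)\,\Gamma(\frac{n+1}2-t)}.$$

The reflection formula gives $\omega(t)N(t)=\pm\pi^{-1}\sin\pi(t-t_1)$. Hence $\Phi_n=\{\omega p:\deg p<n\}$. On $I\subset[-n/2,n/2]$, Stirling's formula gives

$$C^{-n}\omega(0)\le\omega\le\omega(0)\le(C/n)^n.$$

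We use a consequence of Cartan's minimum modulus theorem [15, Lecture 11]. Suppose that an entire function has unit norm in $\mathcal L_2(-1,1)$ and is bounded by $C^n$ on $|z|\le12$. Then its modulus is at least $C_1^{-n}$ on $[-1,1]$ outside a set of measure $\frac12$, with $C_1$ depending only on $C$.

This applies to normalized polynomials of degree less than $n$. It also applies to normalized functions $g(az)$ with $g\in\Psi_n$, as we now check. In equation (19) below, $c^2$ and $\chi_\nu$ are $O(n^2)$ for $\nu<n$. Since $\int(1-x^2)\varphi_\nu'^2\le\chi_\nu$, the vector $(\varphi_\nu,\varphi_\nu'/n)$ is $O(1)$ at some point of $[-\frac12,\frac12]$. Apply Gronwall's inequality along a vertical segment from that point and then around $|z|=12$. With the maximum principle, this gives $|\varphi_\nu|\le C^n$ on the disc.

The first $n$ prolate functions form a Chebyshev system on $I$ [16]. A nonzero $g\in\Psi_n$ therefore has at most $n-1$ sign changes there. Choose $p\ne0$ of degree less than $n$ with $gp\ge0$ on $I$. Cartan's bound for $g$ and $p$ gives

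$$\int_Ig\,\omega p\ge C^{-n}\|g\|_I\|\omega p\|_I.\tag{18}$$

If $Kg$ vanished at all nodes, the left side would be zero. Since $K\Psi_n=\Psi_n$, the matrix $M$ is nonsingular.

Now let $f=P_{\mathcal B}v\in\mathcal P$, write $\Pi f=Kg$ with $g\in\Psi_n$, and put $d=v-1_Ig$. Then $d\perp\Phi_n$, so (18) gives $\|g\|_I\le C^n$ and $\|d\|\le C^n$.

Let $t$ be a lattice point that is not a node. The polynomial $N(s)-N(t)(s/t)^n$ is divisible by $s-t$, with quotient of degree less than $n$. Therefore

$$|(f-\Pi f)(t)|=\Big|\frac{N(t)}{t^n}\int_I\frac{d(s)\omega(s)s^n}{s-t}\,ds\Big|.$$

The arithmetic–geometric mean inequality gives $|N(t)|\le|t|^n$. Also $|s-t|\ge|t|-n/2\ge\frac12$. Summing squares over these $t$,

$$\|f-\Pi f\|\le C\sqrt T\,\omega(0)a^n\|d\|\le(CT/n)^n.\qquad\blacksquare$$

## Appendix II - Estimates for Prolate Functions

Lemmas 5 and 6 are estimates of a known type. The first follows the method of Bonami and Karoui [17], and the second is a form of the transition asymptotics of Slepian [18]. We prove the versions used above.

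Let $\varphi_\nu$ be the real eigenfunction, of unit norm in $\mathcal L_2(-1,1)$, of

$$-((1-x^2)\varphi')'+c^2x^2\varphi=\chi_\nu\varphi.\tag{19}$$

It is entire, has the parity of $\nu$, and has $\nu$ zeros in $(-1,1)$. Both $\psi_\nu(ax)$ and $\hat\psi_\nu(x)$ are multiples of it [2]. The eigenvalue $\chi_\nu$ increases with $c$ and is at most $\nu(\nu+1)+c^2$.

For $\nu\ge2$, Osipov [19, Propositions 1 and 8] proved that $\nu\ge T$ implies $\chi_\nu>c^2$, and that $\chi_\nu>c^2$ implies $\chi_\nu<(\pi(\nu+1)/2)^2$. Thus $b=(\chi_\nu-c^2)/(2c)$ satisfies

$$-\tfrac\pi2(T-\nu)_+\le b\le C(\nu+1-T)_+\qquad(2\le\nu\le2T).\tag{20}$$

Assume that $b\ge-b_0$ for a fixed $b_0$, on which constants may depend, and that $c/(1+|b|)$ is large. Put $x=\tanh\tau$ and $\sigma=c(1-x^2)$. Equation (19) becomes

$$\varphi_{\tau\tau}+\kappa^2\varphi=0,\qquad\kappa^2=\sigma^2+2b\sigma.$$

Let $\tau_0>0$ be the first point at which $\kappa$ equals a sufficiently large fixed constant. On $[0,\tau_0]$,

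$$-(\log\kappa)_\tau=2x\,\frac{\sigma+b}{\sigma+2b}\in[x,3x],$$

and $(\log\kappa)_{\tau\tau}$ is bounded. Hence

$$\int_0^\tau\kappa^{-1/2}\big|(\kappa^{-1/2})_{\tau\tau}\big|\le C\int_0^\tau\kappa^{-1}\le \frac C{\kappa(\tau)}.$$

The integral on the left controls the relative error of the Liouville–Green approximation [20, Chapter 6, Theorem 2.2]. With $\xi=\int_0^\tau\kappa$, parity gives, on $[0,\tau_0]$,

$$\begin{aligned}\varphi&=A\kappa^{-1/2}[\cos(\xi-\nu\pi/2)+O(1/\kappa)],\\ \varphi_\tau&=-A\kappa^{1/2}[\sin(\xi-\nu\pi/2)+O(1/\kappa)],\end{aligned}\tag{21}$$

for some amplitude $A$.

Beyond $\tau_0$ we have $|\kappa^2|\le Ce^{-2(\tau-\tau_0)}$. So $\varphi$ has $O(1)$ zeros there, and Gronwall's inequality gives $|\varphi|\le C|A|(1+\tau-\tau_0)$. Since $\varphi_\tau=\int_\tau^\infty\kappa^2\varphi$, it follows that

$$|\varphi|\le C|A|\qquad(\tau\ge\tau_0).\tag{22}$$

**Lemma 5:** If $k\ge2$ and $L=\log(T/k)$ exceeds a sufficiently large absolute constant, then

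$$(1-\lambda_{n-1})/\lambda_{n-1}\le e^{Ck/L}.$$

**Proof:** Fix $\nu=n-1$ and let the window length vary from $T$ to $n$. By (20), $-\pi/2\le b\le Ck$.

The range of $\tau\ge0$ on which $\sigma$ exceeds a large multiple of $1+|b|$ has length at least $L/2-C$. There $\kappa\asymp\sigma$, so by (21) each unit interval contributes at least $\gamma A^2/c$ to $\int\varphi^2dx=1$. With (22), this gives $\varphi_\nu(1)^2\le Cc/L$.

Fuchs's formula [21] states that $d\log\lambda_\nu/dc=2\varphi_\nu(1)^2/c$. Integrating it, and using (5) at window length $n$, we obtain $\lambda_{n-1}\ge\frac12e^{-Ck/L}$. The lemma follows from $2e^s-1\le e^{2s}$. $\blacksquare$

In the last two lemmas, $T\to\infty$ through the integers and $L=\log T+O(1)$. Functions on $(-1,1)$ are extended by zero.

**Lemma 6:** Fix $j\in\mathbb Z$ and let $e_j(u)=e^{-i\pi(j+1/2)u/2}$ on $(-1,1)$. With a suitable choice of the phase of $\psi_{T+j}$,

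$$\big\|\psi_{T+j}-\tfrac12\big(Ue_j+(-1)^{T+j}RUe_j\big)\big\|\to0.$$

**Proof:** Let $\nu=T+j$. By (20), $b$ is bounded. Hence

$$\xi=cx+b\tau+O(b^2/\sigma),\qquad\tau_0=L/2+O(1).$$

Counting zeros in (21) gives $\xi(\tau_0)=\pi\nu/2+O(1)$. Thus $bL=O(1)$.

In the variable $y=c(1-x)$, equation (19) now tends to Bessel's equation. So $\varphi/\varphi(1)\to J_0(y)$ locally uniformly, together with its derivative. The $m$th largest zero of $\varphi$ therefore has $y=(m-\frac14)\pi+O(1/m)+o(1)$.

For large fixed $m$, (21) places the same zero at $\xi=\pi(\frac{\nu+1}2-m)+O(1/m)$. Compare the two expressions, letting first $T$ and then $m$ tend to infinity. This gives $bL\to\pi(j+\frac12)$.

Since $w=2\tau$, equations (21) and (22) show that $\varphi$ differs by $O(|A|/\sqrt c)$ in norm from

$$A\sigma^{-1/2}\cos(cx+bw/2-\nu\pi/2)\,1_{|w|<L}.$$

This function has squared norm $(A^2/c)(L/2+O(1))$. Normalize, expand the cosine in exponentials, and insert the limit of $bL$. $\blacksquare$

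**Lemma 7:** For $\eta\in\mathcal L_2(-1,1)$,

$$\|P_{\Phi_T}U\eta\|^2\to\frac12\int_0^1|\eta(u)+i\eta(-u)|^2du.$$

The contribution of the nodes $t\le0$ tends to zero.

**Proof:** By density, assume that $\eta$ is smooth and compactly supported in $(-1,1)\setminus\{0\}$. Then

$$U\eta(a-y)=L^{-1/2}\int_{-1}^1\eta(w/L)(1-x^2)^{-1/2}e^{-i\pi yx}dx.$$

Near the endpoints put $x=\pm(1-s)$. Replace $w$ by $\pm\log(1/s)$ and $1-x^2$ by $2s$. This changes the signal, and hence its sample sequence, by $o(1)$ in norm.

Put $u=(\log y)/L$ and substitute $s=z/y$. The difference $\eta(\pm(u-L^{-1}\log z))-\eta(\pm u)$ is $O(|\log z|/L)$, and its $z$-derivative is $O(1/(Lz))$. Integrate by parts on $z>1$ and use $\int_0^\infty z^{-1/2}e^{\pm i\pi z}dz=e^{\pm i\pi/4}$. For half-integers $y>0$, the modified samples become

$$(2Ly)^{-1/2}e^{-i\pi y+i\pi/4}\big[\eta(u)+i\eta(-u)+O(1/L)\big].$$

Summing their squared moduli over $y=\frac12,\dots,T-\frac12$ gives the stated integral in the limit. The terms with $y\ge T/2$ contribute $O(1/L)$. $\blacksquare$
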